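# Power Allocation with Non-Concave Utilities: Exponentially Small Loss in Expected Polynomial Time over Random Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the division of a resource $C$ among $N$ users whose utilities are concave, convex, S-shaped or inverse-S-shaped. The dual algorithm of Lee and Kwon is guaranteed to lose less than the largest utility of one user, and approximation schemes reduce the loss to $\varepsilon$ in time polynomial in $1/\varepsilon$. We give an algorithm that loses at most $\varepsilon$ on every instance with nondecreasing $L$-Lipschitz utilities and known inflection points. Suppose also that the channels are random, with each log-attenuation having conditional density at most $\varphi$. Then the expected number of real arithmetic operations and utility evaluations is polynomial in $N$, $\varphi$ and $\log(LC/\varepsilon)$. The CDMA downlink with truncated log-normal shadowing fits this model. Without random channels, deterministic algorithms need $\Omega(\varepsilon^{-1/2})$ evaluations even for two users.**

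## I. Introduction

Network utility maximization allocates a shared resource so that the sum of the users' utilities is as large as possible. Wireless services often have non-concave utilities, so the problem is non-convex. Extending [2], Lee and Kwon [1] treated concave, convex, S-shaped and inverse-S-shaped (IS-shaped) utilities $U_i$ with one dual algorithm. Their main theorem bounds its loss by $\max_i U_i(C)$, where $C$ is the amount of resource. They deduce asymptotic optimality when the optimal utility tends to infinity.

Three lines of work give better guarantees.

- Shapley–Folkman arguments [3], [4] bound the loss by the largest distance between a utility and its concave envelope. This bound on the duality gap is tight in general [4], although the gap vanishes asymptotically under local smoothness conditions [5].
- Knapsack approximation schemes [6], [7] reach any loss $\varepsilon$. Their cost is polynomial in $1/\varepsilon$, and hence exponential in the number of correct digits. The same holds for the recent, faster schemes for 0-1 knapsack [8].
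- Branch and bound also reaches any loss, but its known bound for sums of sigmoids is exponential in the number of users, and that problem is NP-hard [9].

Hard instances need finely tuned data, whereas channel gains are random. This suggests smoothed analysis [10], and the closest earlier results are of that kind. Beier and Vöcking solved randomly perturbed knapsack and other binary problems in smoothed polynomial time [11]. This was extended to integer programs in [12], and strengthened to bounds on the expected time in [13]. These results concern discrete variables, and their bounds grow polynomially with the number of values a variable can take. After discretizing power, that number is again of order $1/\varepsilon$.

In this paper, we replace the loss $\max_i U_i(C)$ by an arbitrary $\varepsilon$, for all four types of utility functions and every channel state. For random channels whose log-attenuations have conditional densities at most $\varphi$, the expected number of operations is

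$$O\big(N^7\varphi^2\log^7(NLC/\varepsilon)\big),$$

where $L$ bounds the slopes of the utilities. The utilities and the budget are not perturbed, and no bound on curvature is needed. The slope bound enters only through its logarithm, so nearly discontinuous sigmoids are allowed. To our knowledge, this is the first bound for the problem that is polynomial in both $N$ and $\log(1/\varepsilon)$.

Several ingredients come from earlier work. It is classical that at most one user need operate where its utility is convex [14]. Best-first branch and bound was analyzed on random inputs, by counting near-optimal solutions, in [15]. Lemma 3 is a relative of the gap lemmas of [11], [13], and Lemma 4 uses the exchange argument of monotone comparative statics [16]. Our contribution is a search whose precision adapts to each node, together with a joint count of its discrete and continuous decisions that is polynomial in the number of digits.

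Section II develops and analyzes the algorithm. Section III applies it to the downlink. Section IV shows by an example that randomness is needed, and Section V concludes.

## II. Basic Problem and Its Solution

We consider the problem

$$\begin{array}{ll}\text{maximize} & \sum_{i=1}^N U_i(x_i),\qquad U_i(x)=V_i(x/a_i),\\ \text{subject to} & \sum_{i=1}^N x_i\le C,\quad x_i\ge0\ \ \forall i.\end{array}\tag{1}$$

The *attenuation* $a_i\ge1$ of user $i$ is known to the algorithm. Taking all $a_i=1$ gives the problem of [1]. We assume the following.

(a) $V_i$ is nondecreasing on $[0,C]$, and $V_i(0)=0$.

(b) $V_i$ is $L$-Lipschitz.

(c) $V_i$ is concave, convex, S-shaped (convex up to a point $\tau_i$ and concave after it), or IS-shaped (the reverse).

The utilities of [1] satisfy (a)–(c) after subtracting constants. The algorithm is given $L$, the types, the points $\tau_i$ and a parameter $\varphi\ge1$. One further assumption is used only for the running time.

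(d) The functions $V_i$ are fixed and the $a_i$ are random. For each $i$, conditionally on all the other attenuations, $\ln a_i$ has a density bounded by $\varphi$.

The attenuations may thus be correlated. An *operation* is an arithmetic operation or comparison on real numbers, or an evaluation of some $V_i$. Fix $0<\varepsilon\le LC$, and put

$$b=\big\lceil\log_2((2N+5)LC/\varepsilon)\big\rceil,\qquad n=2^b,\qquad K=6N\varphi .$$

We scale so that $C=L=1$, and use the variables $y_i=x_i/a_i\in[0,1]$. The *cost* of an allocation $\mathbf y$ is $\sum_i a_iy_i$, and its *utility* is $\sum_iV_i(y_i)$. We then modify the problem in three ways.

1. Replace each $V_i$ by its linear interpolant at the multiples of $1/n$. The interpolant is evaluated on demand and never tabulated.
2. Remove the users with $a_i>n$.
3. Add a user $0$ with $a_0=1$ and $V_0(y)=y/n$ for all $y\ge0$.

Interpolation changes each $V_i$ by at most $1/n$ and preserves (a) and (b). It also preserves (c), with $\tau_i$ moved to a grid point. To see this for an S-shaped function, consider a grid segment with $\tau_i$ in its interior. Its slope is a weighted average of two numbers, one at least the preceding slope and one at least the following slope. It is therefore at least one of those two slopes, so the segment can be joined to the convex side or to the concave side. A first or last segment can always be joined to its own side. The IS-shaped case is symmetric. If the new $\tau_i$ is $0$ or $1$, we reclassify the user as concave or convex.

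From now on, $V_i$ denotes the interpolant, and $W$ denotes the optimal utility of the modified problem at cost at most $1$. Define the following sets, and let $Y_0=[0,\infty)$.

| Type | Convex part $X_i$ | $Y_i$ |
|---|---|---|
| concave | none | $[0,1]$ |
| convex | $[0,1]$ | $\{0\}$ |
| S-shaped | $[0,\tau_i]$ | $\{0\}\cup[\tau_i,1]$ |
| IS-shaped | $[\tau_i,1]$ | $[0,\tau_i]$ |

*Lemma 1:* Some optimal allocation has $y_i\in Y_i$ for all users, except possibly one user $j$, who has $y_j\in X_j$.

*Proof:* Take an optimal allocation with the fewest users in the interior of their convex parts. Suppose there are two. The utility is a convex function of the cost transferred between them. Hence we can transfer cost, without loss, until one of them reaches an end of its convex part. This is a contradiction.

A user who is neither in $Y_i$ nor in the interior of $X_i$ has $y_i=1\in X_i$. That user consumes the whole budget, so all the others are at $0$. ∎

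We search over the position of the exceptional user $j$ and over the on/off states of the S-shaped users.

A *cell* of user $j$ is a dyadic interval $Q\subseteq X_j$ of length at least $1/n$. The set $X_j$ is a union of at most $b$ maximal cells. Every other cell $Q$ is one half of a cell $\hat Q$.

Let $Q$ have length $\ell$, and let $s_-\le s_+$ be the first and last slopes of $V_j$ on $Q$. Define

$$\Delta(Q)=\ell\,(1-s_-/s_+),$$

with $\Delta(Q)=0$ if $s_+=0$. This quantity has the following properties.

(P1) $\Delta(Q)\le\Delta(\hat Q)$, and $\Delta(Q)=0$ if $\ell=1/n$.

(P2) The chord of $V_j$ over $Q$ lies above $V_j$. For each $y\in Q$ there is $y'\in Q$ such that $y'\le y+\Delta(Q)$ and $V_j(y')$ is at least the value of the chord at $y$.

For (P2), let $z$ be the right end of $Q$ and $\bar s$ the slope of the chord. Take $y'=z-(\bar s/s_+)(z-y)$, or $y'=y$ if $s_+=0$. Then use $V_j(y')\ge V_j(z)-s_+(z-y')$.

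A *node* is a tuple $v=(j,Q,m,S)$, where $Q$ is a cell of user $j$. List the S-shaped users other than $j$ in nonincreasing order of their *thresholds* $t_i=a_i\tau_i$. The first $m$ of them are *decided*, the others are *undecided*, and $S$ is a set of decided users. The *region* of $v$ consists of the allocations in which

- $y_j\in Q$;
- a decided user has $y_i\in[\tau_i,1]$ if $i\in S$, and $y_i=0$ otherwise;
- every other user has $y_i\in Y_i$.

We also allow nodes with no exceptional user. For these, all references to $j$ and $Q$ are omitted.

Let $t$ be the largest undecided threshold, or $0$ if there is none. The *precision* $h(v)$ is the least integer power of two satisfying

$$h(v)\ge\max\{a_j\Delta(Q),\ t/K,\ 1/n\}.$$

Since $a_i\le n$ for all users, $1/n\le h(v)\le n$. The next lemma bounds a node in time independent of how small $h(v)$ is.

*Lemma 2:* Let $h=h(v)$. In $O(N^4\varphi b^3)$ operations, we can either certify that the region of $v$ has no allocation of cost at most $1$, or compute a number $B(v)$ and an allocation $\mathbf y(v)$ in the region such that

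- every allocation in the region with cost at most $1$ has utility at most $B(v)$;
- $\mathbf y(v)$ has utility at least $B(v)$ and cost at most $1+3h$.

*Proof:* Replace $V_j$ by its chord over $Q$. For a target $D\ge0$, let $G(D)$ be the least cost of reaching utility $D$ in the region. We first show how to reach utility $D$ at cost at most $G(D)+h$. The case $D=0$ is immediate, so let $D>0$.

Let $\hat t_i=t_i$ for undecided users and $\hat t_i=0$ for all others. Every user has an interval of allowed values on which its utility is concave, and an undecided user may also choose $0$. So the least cost at which user $i$ obtains utility at least $u$ has the form

$$q_i(u)+\hat t_i\,\mathbf 1[u>0].$$

Here $q_i$ is convex, nondecreasing and piecewise linear with $O(n)$ pieces. Its domain is the interval from $0$ to the smaller of $D$ and the largest utility available to user $i$.

Let $\nu$ be the least slope of any $q_i$ for which the largest minimizers of the functions $q_i(u)-\nu u$ add up to at least $D$. It exists because of user $0$, and nested binary searches find it in $O(N^2b^2)$ operations. The smallest minimizers add up to less than $D$. So we can choose minimizers $\bar u_i$ with $\sum_i\bar u_i=D$. Put

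$$r_i(u)=q_i(u)-q_i(\bar u_i)-\nu(u-\bar u_i),\qquad c_i(u)=r_i(u)+\hat t_i\mathbf 1[u>0].$$

Each $c_i$ is nonnegative, and it is nondecreasing for $u\ge\bar u_i$.

If $\sum_i u_i=D$, the total cost is $\sum_iq_i(\bar u_i)+\sum_ic_i(u_i)$. If $\sum_iu_i>D$, we can lower the coordinates that exceed $\bar u_i$, never going below $\bar u_i$, until the sum is $D$. This increases no $c_i$. Therefore

$$G(D)-\sum_iq_i(\bar u_i)=c^*:=\min\Big\{\sum_ic_i(u_i):\sum_iu_i\ge D\Big\}\le\sum_i\hat t_i\le NKh .$$

Now round as in [6]. Let $\delta=h/(N+1)$ and $w_i(l)=\max\{u:c_i(u)\le l\delta\}$, with $\max\emptyset=-\infty$. Find nonnegative integers $l_i$ of least sum such that $\sum_iw_i(l_i)\ge D$. Rounding up the costs of an optimal solution shows that

$$\sum_i l_i\le c^*/\delta+N+1\le\Lambda:=(N+1)(NK+1).$$

Hence $\sum_ic_i(w_i(l_i))\le c^*+h$. Lowering coordinates as above gives the required allocation.

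The $l_i$ are found by dynamic programming over $\sum_il_i\le\Lambda$. For $l\delta\ge\hat t_i$, the value $w_i(l)$ is the largest $u$ with $r_i(u)\le l\delta-\hat t_i$. It is found by binary search, and it is concave in $l$. For smaller $l$, the only candidate is $u=0$. Each stage is therefore one shift and one $(\max,+)$-convolution with a concave sequence, and such a convolution takes linear time [17], [18]. One target thus takes $O(N^2b^2+N\Lambda b)=O(N^4\varphi b^2)$ operations.

Say that $D$ *passes* if the computed cost is at most $1+h$. If $D$ fails, then $G(D)>1$. In particular, if $0$ fails, the region has no allocation of cost at most $1$. The target $2+h$ always fails, because utility never exceeds cost.

If $0$ passes, $O(b)$ bisection steps give a passing $D^-$ and a failing $D^+$ with $0<D^+-D^-\le h/n$. Set $B(v)=D^+$. To obtain $\mathbf y(v)$, take the allocation for $D^-$, add $h$ to $y_0$, and move $y_j$ as in (P2). Each of these two changes costs at most $h$. ∎

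We can now state the algorithm. Lemma 2 is applied to each node when it is created, and nodes certified to be infeasible are discarded.

**Algorithm**

(a) Form a list of the nodes $(j,Q,0,\emptyset)$ with $Q$ a maximal cell of $j$, and the node with $m=0$ and no exceptional user.

(b) Select a node $v$ with the largest $B(v)$ and remove it from the list.

(c) If $h(v)=1/n$, output $x_i^*=a_iy_i(v)/(1+3/n)$ for the users $i\ge1$ of the modified problem, give $0$ to the removed users, and stop.

(d) Otherwise, if $a_j\Delta(Q)>h(v)/2$, add the two nodes obtained by halving $Q$, and go to (b).

(e) Otherwise, the first undecided user has threshold greater than $Kh(v)/2$. Add the two nodes in which this user is decided, one with it in $S$ and one without, and go to (b).

Let $\mathbf x^o$ be an optimal solution of (1).

*Theorem 1:* Under assumptions (a)–(c), for all attenuations $a_i\ge1$, the algorithm stops with a feasible allocation satisfying

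$$\sum_{i=1}^NU_i(x_i^o)-\sum_{i=1}^NU_i(x_i^*)\le\varepsilon .$$

*Proof:* The search tree has depth at most $N+b$, so it is finite. The regions of two children cover the region of their parent. Hence the list always contains a node whose region holds the allocation of Lemma 1. Every selected node $v$ therefore has $B(v)\ge W$, and so

$$\mathbf y(v)\text{ has utility at least }W\text{ and cost at most }1+3h(v).\tag{2}$$

At the last node $h(v)=1/n$, so the output is feasible.

In the scaled problem, interpolation lowers the optimum by at most $N/n$. The removed users contribute at most $1/n$ in total. Dividing by $1+3/n$ loses at most $3/n$, and deleting user $0$ loses at most $1/n$. Returning to the true utilities loses at most $N/n$. In the original units, the total is at most $(2N+5)LC/n\le\varepsilon$. ∎

We turn to the running time, and assume (d). Call an allocation *$h$-competitive* if it has utility at least $W$ and cost at most $1+3h$. By (2), every selected node contains an allocation that is competitive at the node's own precision. The next two lemmas show that this is rare.

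For $h>0$ and a set $I$ of S-shaped users, let $T(I,h)$ be the event that

- every $i\in I$ has $a_i\le n$ and $t_i>Kh/2$;
- some $h$-competitive allocation vanishes on $I$;
- for each $i\in I$, some $h$-competitive allocation has $y_i\ge\tau_i$ and vanishes on $I\setminus\{i\}$.

*Lemma 3:* Conditionally on the attenuations outside $I$, the probability of $T(I,h)$ is at most

$$\pi(I)=N^{-|I|}+|I|\,N^{1-|I|}.$$

*Proof:* Fix the attenuations outside $I$. Let $F_*(c)$ be the largest utility at cost at most $c$ among allocations vanishing on $I$. For $i\in I$, let $F_i(c)$ be the same maximum over allocations that have $y_i\ge\tau_i$ and vanish on $I\setminus\{i\}$. The function $F_*$ is now fixed, and $F_i$ depends only on $a_i$.

On the event $T(I,h)$,

$$F_p(1)\le W\le F_p(1+3h)\qquad\text{for all }p\in I\cup\{*\}.$$

The number $W$ depends on all the attenuations, so we replace it by a number that depends on at most one attenuation in $I$. Choose $p$ minimizing $F_p(1+3h)$, and call the minimum $u$. Then $u\ge W\ge0$, and

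$$F_i(1)\le u\le F_i(1+3h),\qquad a_i\tau_i>Kh/2\qquad\text{for all }i\in I\setminus\{p\}.\tag{3}$$

We take a union bound over $p$. Fix $p$, and if $p\in I$, condition on $a_p$ as well. Then $u=F_p(1+3h)$ is fixed, and we may assume $u\ge0$.

Suppose two values $a<a'$ of $a_i$ both satisfy (3), and $(a'-a)\tau_i>3h$. The allocation attaining $F_i(1+3h)$ at $a'$ then costs less than $1$ at $a$. Giving the remainder to user $0$ shows that $F_i(1)>u$ at $a$, a contradiction. Hence

$$a'-a\le3h/\tau_i<6a/K .$$

Thus (3) confines each $\ln a_i$, $i\in I\setminus\{p\}$, to a fixed interval of length $6/K=1/(N\varphi)$. Applying (d) to these users one at a time bounds the probability by $N^{-|I\setminus\{p\}|}$. Summing over $p$ gives $\pi(I)$. ∎

Now fix a user $j$ with a convex part, and a set $I\subseteq\{1,\dots,N\}\setminus\{j\}$. Let $f(c)$ be the largest utility of the users outside $I\cup\{j\}$ at cost at most $c$, with $f(c)=-\infty$ for $c<0$.

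For a cell $Q$ of $j$, let $R(j,Q,I)$ be the event that $a_j\le n$, $\Delta(Q)>0$, and some $\eta\in Q$ satisfies

$$V_j(\eta)+f\big(1-a_j(\eta-6\Delta(Q))\big)\ \ge\ V_j(y)+f(1-a_jy)\qquad\text{for all }y\in X_j,\tag{4}$$

with a finite left side. This event depends only on the attenuations outside $I$.

*Lemma 4:* $\sum_Q\Pr[R(j,Q,I)]=O(\varphi b^3)$, where the sum is over all cells of $j$.

*Proof:* Fix all attenuations except $a_j$, so that $f$ is fixed, and write $V=V_j$. Let $Q=[p,p+\ell]$ have $\Delta(Q)>0$, and let $d$ be its distance from the nearer end of $X_j$. Note that $d\le p$. Assume for now that $d\ge100\ell$, and put $\kappa=6\Delta(Q)\le6\ell$.

We claim that (4) cannot hold at two values $a$ and $a'=(1+\xi)a$ of $a_j$ with

$$22\ell/p\le\xi\le d/(2p).\tag{5}$$

Suppose it does, with points $\eta$ and $\eta'$ respectively. Put

$$y^+=(1+\xi)(\eta'-\kappa),\qquad y^-=(\eta-\kappa)/(1+\xi).$$

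From (5) and $p\ge d\ge100\ell$, we get

$$p+14\ell<y^+\le p+\ell+d,\qquad p-d\le y^-\le\eta .$$

So both points lie in $X_j$. Also $ay^+=a'(\eta'-\kappa)$ and $a'y^-=a(\eta-\kappa)$. Apply (4) at $a$ with $y=y^+$, and at $a'$ with $y=y^-$. When the two inequalities are added, the values of $f$ cancel, leaving

$$V(\eta)+V(\eta')\ge V(y^-)+V(y^+).\tag{6}$$

On the other hand,

$$y^++y^--(\eta+\eta'-2\kappa)=\frac{\xi}{1+\xi}\,(y^+-\eta+\kappa)\ge0 .$$

Let $\sigma=s_+-s_->0$ and $Z(y)=V(y)-s_-y$. The function $Z$ is convex on $X_j$ and is smallest at $p$. Its slopes lie in $[0,\sigma]$ on $Q$, and are at least $\sigma$ on the part of $X_j$ to the right of $Q$. Hence

$$Z(y^-)\ge Z(\eta)-\sigma\ell,\qquad Z(y^+)>Z(\eta')+13\sigma\ell .$$

It follows that

$$V(y^-)+V(y^+)-V(\eta)-V(\eta')>12\sigma\ell-2\kappa s_-=12\sigma\ell\,(1-s_-/s_+)>0 .$$

This contradicts (6) and proves the claim.

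Cover the range $[0,\ln n]$ of $\ln a_j$ by at most $4bp/d$ intervals of length $d/(3p)$. Two values in the same interval have $\xi\le e^{d/(3p)}-1\le d/(2p)$. By the claim, the values satisfying (4) within one interval form a set of diameter at most $22\ell/p$. Assumption (d) then gives

$$\Pr[R(j,Q,I)]\le88\,\varphi b\,\ell/d .$$

For each length $\ell$ and each integer $k$ with $0\le k\le n$, at most two cells have $k\ell\le d<(k+1)\ell$. Bound the probability by $1$ when $k<100$, and by $88\varphi b/k$ otherwise. Summing over $k$ gives $O(\varphi b^2)$, and there are at most $b+1$ lengths. ∎

To combine these estimates we use Pajor's form of the Sauer–Shelah lemma [19]. A family $\mathcal S$ of subsets of a finite set *shatters* $I$ if every subset of $I$ equals $S\cap I$ for some $S\in\mathcal S$. The lemma states that $\mathcal S$ shatters at least $|\mathcal S|$ sets.

*Theorem 2:* Under assumptions (a)–(d), the algorithm selects $O(N^3\varphi b^4)$ nodes in expectation. Its expected number of operations is $O(N^7\varphi^2b^7)$, where $b=O(\log(2NLC/\varepsilon))$.

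*Proof:* By (P1) and the ordering of the thresholds, the precision never increases from a node to its children. Steps (d) and (e) therefore imply two facts about any node of precision $h$:

- every decided user has $t_i>Kh/2$;
- if its cell $Q$ is not maximal, then $a_j\Delta(\hat Q)>h/2$.

Fix $j$, $Q$, $m$ and $h$. Let $\mathcal S$ be the family of sets $S$ such that $(j,Q,m,S)$ is selected and has precision $h$. A node occurs at most once in the tree, so $|\mathcal S|$ counts these selections.

Suppose $\mathcal S$ shatters $I$. Then $I$ consists of decided users. Apply (2) to members of $\mathcal S$ whose intersections with $I$ are the empty set and the singletons. This shows that $T(I,h)$ holds.

It also gives an $h$-competitive allocation that vanishes on $I$ and has $\eta=y_j\in Q$. If $Q$ is not maximal, the cost of this allocation is at most $1+6a_j\Delta(\hat Q)$. The left side of (4) for the cell $\hat Q$ is then at least $W$. The right side is at most $W$, so $R(j,\hat Q,I)$ holds.

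The event $R(j,\hat Q,I)$ is determined by the attenuations outside $I$. Pajor's lemma and Lemma 3 therefore give

$$\mathbb E|\mathcal S|\le\sum_I\pi(I)\,\Pr[R(j,\hat Q,I)].$$

The probability is replaced by $1$ if $Q$ is maximal or there is no exceptional user.

For each $I$, the sum of these probabilities over $Q$ is $O(\varphi b^3)$. This follows from Lemma 4, since each cell has at most two halves and at most $b$ cells are maximal. Moreover,

$$\sum_I\pi(I)\le(1+1/N)^N+N(1+1/N)^{N-1}\le e(N+1).$$

There are at most $N+1$ choices of $j$, at most $N+1$ choices of $m$, and $2b+1$ choices of $h$. Multiplying gives the bound on the selected nodes.

The list starts with at most $Nb+1$ nodes, and each selection creates at most two more. Each node takes $O(N^4\varphi b^3)$ operations by Lemma 2. This dominates the $O(N+b)$ operations per node needed to keep the list as a heap. ∎

Taking $\varepsilon=\min\{2^{-N},LC\}$ gives the following form of asymptotic optimality.

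*Corollary 1:* Assume (a)–(d), and suppose that $\varphi$ and $\log(1+LC)$ are bounded by polynomials in $N$. Then a loss of at most $2^{-N}$ is achieved with an expected number of operations polynomial in $N$.

In particular, the ratio to the optimum tends to $1$ whenever the optimum stays bounded away from zero. Theorem 2 of [1] requires the optimum to diverge. That cannot happen when $LC$ is bounded, because the optimum is at most $LC$.

*Remark 1:* On exceptional channels the search may be long. To guard against this, run it alongside any approximation scheme and stop when either finishes. For example, dynamic programming over multiples of $C/n$ loses at most $NLC/n\le\varepsilon$ in $O(Nn^2)$ operations. The combination keeps Theorems 1 and 2, and also has the worst-case bound of that scheme.

## III. Downlink Power Allocation

We use the single-cell model of [1], [2], in which the base station may be assumed to transmit at its full power $p_T$. User $i$ has processing gain $\rho_i$, path gain $g_i$, and a given level $I_i>0$ of intercell interference and noise. With orthogonality factor $\theta$, its SINR at power $p$ is

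$$\gamma_i(p;g_i)=\frac{\rho_i\,p}{A_i(g_i)-\theta p},\qquad A_i(g)=\theta p_T+I_i/g .$$

Suppose that $g_i\le\bar g_i$, and put $a_i=A_i(g_i)/A_i(\bar g_i)\ge1$. Then

$$\gamma_i(p;g_i)=\gamma_i(p/a_i;\bar g_i).$$

Hence, for utilities that depend on the SINR, the downlink problem has exactly the form (1) with $C=p_T$. The function $V_i$ is the utility of user $i$ as a function of power on its best channel, and it does not depend on $g_i$. Theorem 1 applies whenever these functions satisfy (a)–(c).

For (d), consider log-normal shadowing. Let the $\ln g_i$ be independent normal variables with standard deviation $\sigma_0$, each conditioned on $g_i\le\bar g_i$, where $\bar g_i$ is at least the median. Let $\hat g_i$ be the mean of $g_i$ before conditioning.

The density $\psi$ of $w=\ln g_i$ satisfies $\psi(w)\le1/\sigma_0$ and $e^w\psi(w)\le\hat g_i/\sigma_0$. Also,

$$\Big|\frac{d\ln a_i}{dw}\Big|=\frac1{1+\theta p_Te^w/I_i}.$$

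So (d) holds with

$$\varphi=\max\Big\{1,\ \max_i\frac{1+\theta p_T\hat g_i/I_i}{\sigma_0}\Big\}.$$

This value is large when some user's mean intracell interference far exceeds $I_i$. The truncation level $\bar g_i$ affects the bound of Theorem 2 only through $\log L$.

For the Shannon utility $\ln(1+\gamma_i)$, write $A=A_i(\bar g_i)$. Then

$$V_i(p)=\ln\big(A+(\rho_i-\theta)p\big)-\ln(A-\theta p),\qquad V_i'(p)\le\rho_iA\,(\bar g_i/I_i)^2 .$$

The sign of $V_i''$ is that of

$$\theta\big(A+(\rho_i-\theta)p\big)-|\rho_i-\theta|\,(A-\theta p),$$

which is affine and nondecreasing in $p$. Thus $V_i$ is concave, convex or IS-shaped, as observed in [1], and its inflection point is explicit.

If all users have this utility, none is S-shaped. Only $m=0$ and $I=\emptyset$ then occur in the proof of Theorem 2, and Lemma 2 needs no dynamic program. The expected number of operations falls to $O(N^3\varphi b^7)$.

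## IV. A Two-User Example

We now show that Theorem 2 needs randomness, and that its dependence on $\varphi$ cannot be polylogarithmic. Take $C=L=1$ and

$$V_1(y)=y^2/2,\qquad V_2(y)=y-y^2/2 .$$

These satisfy $V_1(y)+V_2(1-y)=1/2$ for all $y\in[0,1]$.

*Theorem 3:* Consider a deterministic algorithm that learns the utilities through their types, their inflection points, the bound $L$ and evaluations. Suppose it loses at most $\varepsilon$ on all instances satisfying (a)–(c). If $a_1,a_2\in[1,e^\zeta]$ with $\zeta\ge0$, then on the instance above it makes at least

$$\tfrac18(\varepsilon+\zeta)^{-1/2}-2$$

evaluations.

*Proof:* Let $M$ be the largest integer below $\frac18(\varepsilon+\zeta)^{-1/2}$. Suppose the algorithm makes at most $M-2$ evaluations. Then some interval $(k/M,(k+1)/M)$, $0\le k<M$, contains neither an evaluation point of $V_1$ nor the output $y_1$.

On this interval, add $M^{-2}\beta(My-k)$ to $V_1$, where $\beta(t)=t^3(1-t)^3$. The function $\beta$ and its first two derivatives vanish at $0$ and $1$, and $\beta''\ge-3/8$. So the new $V_1$ is still convex and twice continuously differentiable, with slopes in $[0,1]$.

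The algorithm returns the same allocation as before. Its utility is at most $1/2$, because $y_1+y_2\le1$. Let $\mu$ be the midpoint of the interval. The allocation $\mathbf x=(\mu,1-\mu)$ has utility at least

$$\frac12+\frac1{64M^2}-\zeta>\frac12+\varepsilon .$$

This is a contradiction, so at least $M-1$ evaluations are made. ∎

With $\zeta=0$, the theorem gives $\Omega(\varepsilon^{-1/2})$ evaluations for fixed channels. Next let $\ln a_1$ and $\ln a_2$ be independent and uniform on $[0,1/\varphi]$, so that (d) holds. Then $\Omega(\min\{\varphi,1/\varepsilon\}^{1/2})$ evaluations are needed on every realization.

## V. Conclusion

For the four types of utility functions in [1], assumed Lipschitz and with known inflection points, we reduced the guaranteed loss from one user's utility to any prescribed $\varepsilon$. When the log-attenuations have conditional densities at most $\varphi$, the expected number of operations is polynomial in $N$, in $\varphi$ and in the number of digits required. No deterministic algorithm based on evaluations has such a bound for all fixed channels.

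The exponents in Theorem 2 are large, and we have not tested the algorithm numerically. Reducing them, and treating several resources or several inflection points per user, remain open.

## References

[1] J.-W. Lee and J.-A. Kwon, "Downlink power allocation for wireless systems through network utility maximization," in *Proc. APCC*, 2008.

[2] J.-W. Lee, R. R. Mazumdar, and N. B. Shroff, "Downlink power allocation for multi-class wireless systems," *IEEE/ACM Transactions on Networking*, vol. 13, no. 4, 2005.

[3] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Mathematics of Operations Research*, vol. 1, 1976.

[4] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Computational Optimization and Applications*, vol. 64, 2016.

[5] S. S. Dey and J. Xu, "Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley–Folkman perspective," arXiv:2601.19003, 2026.

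[6] E. L. Lawler, "Fast approximation algorithms for knapsack problems," *Mathematics of Operations Research*, vol. 4, 1979.

[7] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, "Fully polynomial time approximation schemes for stochastic dynamic programs," *SIAM Journal on Discrete Mathematics*, vol. 28, 2014.

[8] L. Chen, J. Lian, Y. Mao, and G. Zhang, "From convolution to knapsack approximation," arXiv:2611.22809, 2026.

[9] M. Udell and S. Boyd, "Maximizing a sum of sigmoids," manuscript, 2013.

[10] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, vol. 51, 2004.

[11] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM Journal on Computing*, vol. 35, 2006.

[12] H. Röglin and B. Vöcking, "Smoothed analysis of integer programming," *Mathematical Programming*, vol. 110, 2007.

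[13] H. Röglin and S.-H. Teng, "Smoothed analysis of multiobjective optimization," in *Proc. FOCS*, 2009.

[14] W. Ginsberg, "The multiplant firm with increasing returns to scale," *Journal of Economic Theory*, vol. 9, 1974.

[15] S. S. Dey, Y. Dubey, and M. Molinaro, "Branch-and-bound solves random binary IPs in polytime," in *Proc. SODA*, 2021.

[16] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, 1978.

[17] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber, "Geometric applications of a matrix-searching algorithm," *Algorithmica*, vol. 2, 1987.

[18] K. Axiotis and C. Tzamos, "Capacitated dynamic programming: Faster knapsack and graph algorithms," in *Proc. ICALP*, 2019.

[19] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
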